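# Sharp Hölder estimates for optimal control problems subject to Hessenberg differential-algebraic equations with a tolerance in the algebraic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the cost of an optimal control problem with mixed control-state constraints and a Hessenberg differential-algebraic equation (DAE) of index $k\ge2$ can drop if the algebraic equation holds only up to a tolerance $\varepsilon$ in $L_p$. Under compactness, Lipschitz, growth and Slater assumptions, the optimal value is within $O(\varepsilon^{1/k})$ of the value of the convexified DAE problem. This exponent is best possible for all $k$ and $p$. Near a KKT point that satisfies a rank condition, a second order condition and a Legendre-Clebsch condition in all algebraic and control directions allowed by the strongly active inequalities, we express the order of the gain through the multiplier of the hidden constraint. If moreover the data are analytic, the control and the algebraic variable are continuous and this multiplier is not zero, the gain has exact order $\varepsilon^\theta$ with $\theta=\min\{1,(2j+1)/(k-1+j+1/p)\}$. Here $j$ is the order of the lowest derivative of the multiplier that jumps.

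*2020 Mathematics Subject Classification.* 49K40, 49K15, 34A09.

*Key words and phrases.* Optimal control, differential-algebraic equation, Hessenberg form, constraint tolerance, error bound, Legendre-Clebsch condition.

## 1. Introduction

This paper determines how the optimal value of a higher index DAE control problem reacts to a small violation of the algebraic equation. Numerical methods and physical devices enforce this equation only approximately, and an optimizer will exploit the slack. Martens and Gerdts [12] obtained a local minimum principle and second order sufficient conditions for Hessenberg DAEs of any index $k$ with mixed control-state constraints. They measure the algebraic equation in $W_{k-1,\infty}$, so a tolerance in $L_p$ is $k-1$ derivatives too weak for their framework. They also observe that the equation can be read as a state constraint that is always active. A tolerance widens this constraint to a tube, and we ask what happens as the tube collapses. To our knowledge the rate has not been determined before.

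Sensitivity results for regular mixed constraints are proved in [11], and discretizations of index two problems are analyzed in [13]. The theory of state constraints in [4] relies on a linear independence condition that fails for a collapsed tube. Exact penalties for state constraints are treated in [5]. For integral penalty transcriptions, [14] bounds the residual and the amount by which the computed cost exceeds the optimum, but not the amount by which it falls below. In linear-quadratic problems, a quadratic penalty leads to cheap control and its boundary layers [15].

For fixed controls, the dependence of a DAE solution on derivatives of a defect is classical [7, 1]. Sliding mode theory asks whether motions near a constraint manifold are close to motions on it [19, 3, 9]. For systems that are affine in an unconstrained algebraic variable, the equivalent control argument of [19] and interpolation give the exponent $1/(k-1)$ for $p=\infty$. That approximate solutions converge to relaxed ones goes back to Warga [20]. Averaging over short time windows, which we use in Section 3, is a standard device in singular perturbations, see [6]. An interpolation functional similar to our (4.3) is used in [10] to prove regularity of sub-Riemannian geodesics.

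Let $k\ge2$, $m:=k-1$, $1\le p\le\infty$ and $\varepsilon\ge0$. We consider the following problem **(OCP$_\varepsilon$)** on $[0,T]$:

Minimize $J(z):=\varphi(x(T))$ with respect to $z=(x,w)$, where $x=(x_1,\dots,x_m)\in W_{1,\infty}$ and $w=(y,u)\in L_\infty$, subject to

$$\dot x_1=f_1(x_1,\dots,x_m,y,u),\qquad \dot x_i=f_i(x_{i-1},\dots,x_m),\quad i=2,\dots,m,\tag{1.1}$$

$$x(0)=x^0,\qquad c(x,y,u)\le0,\tag{1.2}$$

$$\|g(x_m)\|_p\le\varepsilon.\tag{1.3}$$

The algebraic variable $y$ has the same dimension as $g$, and $u$ is the control. We write (1.1) as $\dot x=f(x,w)$ and define the hidden constraints by

$$g_m:=g,\qquad g_{i-1}:=g_i'\,f,\quad i=m,\dots,1.$$

For $i\ge1$ the function $g_i$ depends only on $x_i,\dots,x_m$, whereas $g_0(x,w)=\Gamma(x)f(x,w)$ with $\Gamma:=g_1'$. The DAE has index $k$ where $g'_{0,y}$ is nonsingular. For $\varepsilon=0$ we recover the problem of [12], with the consistent initial value written out. The optimal value of **(OCP$_\varepsilon$)** is denoted by $V(\varepsilon)$.

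We prove three results.

1. Under compactness, Lipschitz, growth and Slater assumptions, $V(\varepsilon)$ converges to the value of the convexified DAE problem at the rate $\varepsilon^{1/k}$ (Theorem 3.1). The exponent cannot be improved, even for bilinear dynamics and linear constraints. In particular, the exponent $1/(k-1)$ can fail once the mixed constraints involve $y$.

2. The sufficient conditions of [12] do not prevent a jump of the local optimal value at $\varepsilon=0$. Under a rank condition, continuity requires a Legendre-Clebsch condition in which the hidden constraint is disregarded (Theorem 4.1). Under its strengthened form and a second order condition, the local gain is equivalent, up to $O(\varepsilon^2)$, to a functional of the multiplier $\lambda_g$ of $g_0=0$ (Theorem 5.1).

3. If in addition the data are analytic, the optimal $w$ is continuous and $\lambda_g\ne0$, only finitely many exponents are possible, and all of them occur (Theorem 6.1). For $p=\infty$ they are
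$$\frac1{k-1},\quad\frac3k,\quad\frac5{k+1},\quad\dots,\quad\frac{2k-3}{2k-3}=1.$$
The first is caused by the final time. The second can be caused by a junction of a mixed constraint, which then destroys the Lipschitz rate from index four on.

Section 2 fixes the notation, and Section 3 proves the global estimate. Sections 4 and 5 derive necessary and sufficient conditions for local stability. Section 6 computes the exponents, and Section 7 contains the examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm on $[0,T]$, with $1/p=0$ for $p=\infty$. Integrals without limits extend over $[0,T]$. The letter $C$ denotes positive constants that do not depend on $\varepsilon$ or on the trajectory considered. The relation $a\asymp b$ means $b/C\le a\le Cb$ for all small $\varepsilon>0$. The following assumption is in force throughout.

**(A1)** We have $f_i\in C^{i+1}$, $g\in C^{k+1}$ and $c,\varphi\in C^2$. Moreover, $g_i(x^0)=0$ for $i=1,\dots,m$.

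Then $g_0\in C^2$. A pair $z$ satisfying (1.1) and (1.2) is called a *process*, and $r:=g(x_m)$ is its *residual*. The Hessenberg structure gives $r^{(i)}=g_{m-i}(x)$ for $i<m$. Hence

$$r\in\mathcal R:=\{r\in W_{m,\infty}\mid r^{(i)}(0)=0,\ 0\le i<m\},\qquad r^{(m)}=\Gamma(x)\dot x.\tag{2.1}$$

Rescaling the Sobolev inequality from the unit interval to an interval $I\subset[0,T]$ of length $\tau$ yields

$$\max_I|r^{(m-1-i)}|\le C\big(\tau^{i+1-1/q}\|r^{(m)}\|_q+\tau^{i+1-m-1/p}\|r\|_p\big)\tag{2.2}$$

for $0\le i<m$ and $1\le q\le\infty$.

We use two theorems from [2, Chapter 2, Section 4].

* *Filippov's theorem.* Let $F$ have nonempty closed values and be $L$-Lipschitz within distance $\nu$ of an absolutely continuous curve $\tilde x$ on $[0,T']$. Suppose that
$$D:=e^{LT'}\Big(|\tilde x(0)-x^0|+\int_0^{T'}\operatorname{dist}(\dot{\tilde x},F(\tilde x))\,dt\Big)<\nu.$$
Then $\dot x\in F(x)$, $x(0)=x^0$ has a solution with $|x-\tilde x|\le D$ on $[0,T']$.

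* *The relaxation theorem.* If $F$ is compact-valued, locally Lipschitz and of linear growth, then the solutions of $\dot x\in F(x)$, $x(0)=x^0$ are uniformly dense in those of the convexified inclusion.

## 3. Global estimate

In this section we compare approximately feasible trajectories with exactly feasible ones. No optimality condition is needed.

**(A2)** The sets $U(x):=\{w\mid c(x,w)\le0\}$ are nonempty, compact and locally Lipschitz in $x$ in the Hausdorff metric. For $w\in U(x)$ we have $|f(x,w)|\le C(1+|x|)$.

Put $F(x):=\operatorname{co}f(x,U(x))$, and let $\mathcal S$ be the set of solutions of $\dot x\in F(x)$, $x(0)=x^0$ on $[0,T]$. This set is compact in the uniform norm and consists of uniformly Lipschitz functions. Convexification affects only the component $f_1$, so (2.1) holds for all $x\in\mathcal S$. Let $\mathcal S_0\subset\mathcal S$ consist of the solutions with zero residual. The value of the convexified DAE problem is

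$$\bar V:=\inf\{\varphi(x(T))\mid x\in\mathcal S_0\}.$$

Let $\mathcal X$ be the compact set of those points on trajectories in $\mathcal S$ at which $g_1,\dots,g_m$ vanish. Our Slater condition is the following.

**(A3)** For every $x\in\mathcal X$ we have $0\in\operatorname{int}\big(\Gamma(x)F(x)\big)$.

By continuity of support functions, there are $\kappa,\nu>0$ such that $\Gamma(x)F(x)$ contains the ball of radius $\kappa$ for all $x$ in the closed $3\nu$-neighborhood $\mathcal N$ of $\mathcal X$. We define

$$F_0(x):=\{v\in F(x)\mid\Gamma(x)v=0\},\qquad x\in\mathcal N.$$

Given $v\in F(x)$ with $e:=\Gamma(x)v\neq0$, choose $v'\in F(x)$ with $\Gamma(x)v'=-\kappa e/|e|$. The point $(\kappa v+|e|v')/(\kappa+|e|)$ belongs to $F_0(x)$ and lies within $C|e|$ of $v$. For an arbitrary vector $v$ we first project onto $F(x)$ and obtain

$$\operatorname{dist}(v,F_0(x))\le C\big(\operatorname{dist}(v,F(x))+|\Gamma(x)v|\big),\qquad x\in\mathcal N.\tag{3.1}$$

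Applying (3.1) to $v\in F_0(x')$ shows that $F_0$ is Lipschitz on $\mathcal N$.

By (2.1), a solution of $\dot x\in F_0(x)$, $x(0)=x^0$ on a subinterval of $[0,T]$ has zero residual. It therefore stays in $\mathcal X$ and can be continued by a time step of fixed length. Thus it extends to an element of $\mathcal S_0$. In particular, $\mathcal S_0$ is nonempty.

Now let $x\in\mathcal S$ have residual $r\ne0$, and put $\tau:=\|r\|_1^{1/k}$. We look for an element of $\mathcal S_0$ within distance $C\tau$ of $x$. As $\mathcal S$ is bounded, only small $\tau$ need to be considered. Then $x$ stays within $\nu$ of $\mathcal X$. Otherwise compactness would give an element of $\mathcal S_0$ that leaves $\mathcal X$.

Choose $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and integral one, and set

$$\tilde x(t):=\int_0^1\phi(s)\,x(t+\tau s)\,ds,\qquad 0\le t\le T-\tau.$$

We have $|x(t+\tau s)-\tilde x(t)|\le C\tau$ for $0\le s\le1$. Since $F$ is Lipschitz with convex values and $\phi\geq0$, it follows that

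$$\operatorname{dist}\big(\dot{\tilde x}(t),F(\tilde x(t))\big)\le C\tau.$$

Furthermore, (2.1) and $m$ integrations by parts give

$$\begin{aligned}\Gamma(\tilde x(t))\dot{\tilde x}(t)&=\int_0^1\phi(s)\,r^{(m)}(t+\tau s)\,ds+O(\tau)\\&=(-\tau)^{-m}\int_0^1\phi^{(m)}(s)\,r(t+\tau s)\,ds+O(\tau).\end{aligned}$$

We insert both estimates into (3.1) and integrate:

$$\int_0^{T-\tau}\operatorname{dist}\big(\dot{\tilde x},F_0(\tilde x)\big)\,dt\le C\big(\tau+\tau^{-m}\|r\|_1\big)\le C\tau.$$

Filippov's theorem provides a solution of $\dot{\bar x}\in F_0(\bar x)$, $\bar x(0)=x^0$ within $C\tau$ of $\tilde x$ on $[0,T-\tau]$. We continue it to an element of $\mathcal S_0$. All velocities are bounded, so $\|\bar x-x\|_\infty\le C\tau$.

Since $\|r\|_1\le C\|r\|_p$ and $\varphi$ is locally Lipschitz, we conclude that $V(\varepsilon)\ge\bar V-C\varepsilon^{1/k}$. Conversely, by the relaxation theorem and measurable selection, each element of $\mathcal S_0$ is a uniform limit of states of processes. Their residuals tend to zero uniformly, so $V(\varepsilon)\le\bar V$ for every $\varepsilon>0$. This establishes the first main result.

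**Theorem 3.1.** *Let (A1)–(A3) hold. For every $x\in\mathcal S$ there is $\bar x\in\mathcal S_0$ with*

$$\|x-\bar x\|_\infty\le C\,\|g(x_m)\|_1^{1/k}.$$

*For every $p\in[1,\infty]$ and $\varepsilon>0$,*

$$\bar V-C\varepsilon^{1/k}\le V(\varepsilon)\le\bar V\le V(0).$$

*If the sets $f(x,U(x))$ are convex, then $\bar V=V(0)$.*

Example 7.1 shows that the exponent $1/k$ is optimal for every $k$ and every $p$.

## 4. Necessary conditions

We turn to the neighborhood of one solution and no longer assume (A2) and (A3). As in [12], the Hamilton function is

$$\mathcal H:=\lambda_f^\top f(x,w)+\lambda_g^\top g_0(x,w)+\eta^\top c(x,w).$$

**(A4)** The process $\hat z=(\hat x,\hat w)$ has zero residual. There are $\lambda_f\in W_{1,\infty}$ and $\lambda_g,\eta\in L_\infty$ such that, almost everywhere,

$$\dot\lambda_f=-\mathcal H_x'[t]^\top,\quad\lambda_f(T)=\varphi'(\hat x(T))^\top,\quad\mathcal H_w'[t]=0,\quad\eta\ge0,\quad\eta^\top c[t]=0.$$

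Here $[t]$ indicates evaluation along $\hat z$ and its multipliers. This is the normal form of the minimum principle [12, Theorem 3.1]. We put $I_\varrho(t):=\{i\mid c_i[t]\ge-\varrho\}$, so that $I_0(t)$ is the active set, and impose the rank condition of [12, Remark 3.2].

**(A5)** There are $\varrho,\alpha>0$ such that the matrix $G(t)$ with the rows of $g'_{0,w}[t]$ and the rows $c'_{i,w}[t]$, $i\in I_\varrho(t)$, satisfies $GG^\top\ge\alpha I$ almost everywhere.

The pseudo-inverse $G^+=G^\top(GG^\top)^{-1}$ is then bounded, and (A5) persists if $\varrho$ is decreased. For $\delta>0$ we define the *local gain*

$$\Delta(\varepsilon):=J(\hat z)-\inf\{J(z)\mid z\text{ is a process},\ \|r\|_p\le\varepsilon,\ \|w-\hat w\|_\infty\le\delta\}.$$

Constants may depend on $\delta$.

For a process we write $\xi:=x-\hat x$ and $\omega:=w-\hat w$. If $\|\omega\|_\infty$ is small, Gronwall's lemma and (2.1) give

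$$\|\xi\|_\infty\le C\|\omega\|_1,\qquad |r^{(m)}|\le C(|\xi|+|\omega|).\tag{4.1}$$

The definition of $\mathcal H$ implies

$$\begin{aligned}&J(z)-J(\hat z)+\int\big(\lambda_g^\top r^{(m)}+\eta^\top c(z)\big)dt\\&\qquad=\varphi(x(T))-\varphi(\hat x(T))+\int\big(\mathcal H(z)-\mathcal H[t]-\lambda_f^\top\dot\xi\big)dt.\end{aligned}$$

The first order terms on the right cancel by (A4). Taylor's formula and (4.1) therefore yield

$$J(z)-J(\hat z)+\int\lambda_g^\top r^{(m)}dt=-\int\eta^\top c(z)\,dt+\tfrac12\Omega(\xi,\omega)+o(\|\omega\|_2^2)\tag{4.2}$$

uniformly as $\|\omega\|_\infty\to0$, where

$$\Omega(\xi,\omega):=\xi(T)^\top\varphi''(\hat x(T))\,\xi(T)+\int\binom{\xi}{\omega}^{\!\top}\mathcal H''_{zz}[t]\binom{\xi}{\omega}dt.$$

This suggests comparing $\Delta$ with the value of a model problem in which $\lambda_g$ is the only datum:

$$K(\varepsilon):=\sup\Big\{\int\big(\lambda_g^\top r^{(m)}-|r^{(m)}|^2\big)dt\ \Big|\ r\in\mathcal R,\ \|r\|_p\le\varepsilon,\ \|r^{(m)}\|_\infty\le1\Big\}.\tag{4.3}$$

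*Processes with prescribed residual.* Let $d\in L_\infty$ be small and satisfy $c'_{i,w}[t]d(t)=0$ for $i\in I_\varrho(t)$. Let $\Psi_t$ collect $g_0$ and the $c_i$ with $i\in I_\varrho(t)$. For fixed $t$ and small $\xi$, consider the map

$$e\mapsto e-\big(\Psi_t(\hat x+\xi,\hat w+d+G^+e)-\Psi_t(\hat z)-Gd\big).$$

Its derivative is $O(|\xi|+|d|+|e|)$, and its value at $e=0$ is $O(|\xi|+|d|^2)$, uniformly in $t$. The contraction principle gives a fixed point $e(t,\xi)=O(|\xi|+|d|^2)$ that is measurable in $t$ and Lipschitz in $\xi$.

We insert $w=\hat w+d+G^+e(t,x-\hat x)$ into (1.1). By Gronwall's lemma, the solution with $x(0)=x^0$ exists on $[0,T]$ and satisfies $\|\xi\|_\infty\le C\|d\|_1$. The constraints in $I_\varrho(t)$ keep their values $c_i[t]$, and the others stay negative. We have thus obtained a process with

$$r^{(m)}=g'_{0,w}[t]\,d,\qquad\eta^\top c(z)=0,\qquad|\omega-d|\le C(|\xi|+|d|^2).\tag{4.4}$$

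In particular, $\|\omega\|_q\le C\|d\|_q$ for $q=2$ and $q=\infty$.

*A lower bound for the gain.* Let $r$ be admissible in (4.3), and take $d=sG^+\binom{r^{(m)}}{0}$ with a small $s\in(0,1]$ that does not depend on $r$. The resulting process has residual $sr$ and satisfies $\|\omega\|_\infty\le\delta$. By (4.2),

$$J(\hat z)-J(z)\ge s\int\lambda_g^\top r^{(m)}dt-Cs^2\|r^{(m)}\|_2^2.$$

For $Cs\le1$ this implies $\Delta(\varepsilon)\ge sK(\varepsilon)$.

*Oscillating residuals.* Suppose that, for $t$ in a set of positive measure, $\mathcal H''_{ww}[t]$ has a negative direction that is annihilated by all active $c'_{i,w}[t]$. After decreasing $\varrho$, we find a subset $E$ of measure $|E|>0$ on which $I_\varrho=I_0$, a number $\beta>0$, and a measurable function $d$ vanishing outside $E$, such that

$$|d|=1,\qquad c'_{i,w}[t]d=0\quad(i\in I_\varrho(t)),\qquad d^\top\mathcal H''_{ww}[t]d\le-\beta\qquad\text{on }E.$$

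Fix a small $s>0$, and let $z_n$ be the process belonging to $d_n(t):=s\,d(t)\operatorname{sign}\sin nt$. The $d_n$ tend to zero weakly\* in $L_\infty$. Hence $\|r_n\|_\infty\to0$ and $\int\lambda_g^\top r_n^{(m)}dt\to0$.

By (4.4), $\dot\xi_n=f'_w[t]d_n+O(|\xi_n|+s^2)$, and the primitive of the first term tends to zero uniformly. Gronwall's lemma and (4.4) give

$$\limsup_n\big(\|\xi_n\|_\infty+\|\omega_n-d_n\|_\infty\big)\le Cs^2.$$

Now (4.2) shows that

$$\limsup_n J(z_n)-J(\hat z)\le-\tfrac12\beta|E|s^2+o(s^2),$$

which is negative for small $s$. So $\Delta(\varepsilon)$ stays away from zero as $\varepsilon\downarrow0$. We summarize both findings.

**Theorem 4.1.** *Let (A1), (A4) and (A5) hold, and let $\delta>0$.*

(i) *For all $\varepsilon>0$ we have $\Delta(\varepsilon)\ge K(\varepsilon)/C$.*

(ii) *If $\Delta(\varepsilon)\to0$ as $\varepsilon\downarrow0$, then for almost every $t$,*
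$$d^\top\mathcal H''_{ww}[t]\,d\ge0\quad\text{whenever}\quad c'_{i,w}[t]d=0\ \text{ for all }i\in I_0(t).$$

In contrast to the Legendre-Clebsch condition of [12], the direction $d$ in (ii) is not required to satisfy $g'_{0,w}[t]d=0$.

## 5. Sufficient conditions

We now derive the matching upper bound. The *critical cone* consists of the pairs $(\xi,\omega)\in W_{1,2}\times L_2$ with $\xi(0)=0$ and

$$\dot\xi=f'[t](\xi,\omega),\qquad g_0'[t](\xi,\omega)=0,$$

$$c_i'[t](\xi,\omega)\le0\quad(i\in I_0(t)),\qquad\eta^\top c'[t](\xi,\omega)=0.$$

**(A6)** We have $\Omega(\xi,\omega)>0$ for every nonzero element of the critical cone.

**(A7)** There are $\beta,\sigma>0$ such that, for almost every $t$, we have $d^\top\mathcal H''_{ww}[t]d\ge\beta|d|^2$ on the subspace
$$N(t):=\{d\mid c'_{i,w}[t]d=0\text{ whenever }\eta_i(t)>\sigma\}.$$

If strict complementarity holds almost everywhere, the critical cone is the subspace considered in [12, Section 4], and the Riccati test given there verifies (A6). We do not assume strict complementarity. Assumption (A7) strengthens the necessary condition of Theorem 4.1(ii).

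We claim that there are $\gamma,\delta_0>0$ such that every process with $\|\omega\|_\infty\le\delta_0$ satisfies

$$J(z)-J(\hat z)+\int\lambda_g^\top r^{(m)}dt+C\|r\|_1^2\ge\gamma\|\omega\|_2^2.\tag{5.1}$$

The point is that the quadratic correction contains no derivative of $r$. The proof uses the technique of Legendre forms, which originates in [8].

If the claim is false, there are processes $z_n$ with $\|\omega_n\|_\infty\le1/n$ and $a_n:=\|\omega_n\|_2>0$ for which, by (4.2),

$$-\int\eta^\top c(z_n)\,dt+\tfrac12\Omega(\xi_n,\omega_n)+n\|r_n\|_1^2\le o(a_n^2).$$

The first and third terms are nonnegative, and $|\Omega(\xi_n,\omega_n)|\le Ca_n^2$. With $(\bar\xi_n,\bar\omega_n):=(\xi_n,\omega_n)/a_n$ we obtain

$$\int|\eta^\top c(z_n)|\,dt\le Ca_n^2,\qquad\|r_n\|_1=o(a_n),\qquad\limsup_n\Omega(\bar\xi_n,\bar\omega_n)\le0.\tag{5.2}$$

Along a subsequence, $\bar\omega_n\rightharpoonup\omega$ in $L_2$, and $\bar\xi_n\to\xi$ uniformly and weakly in $W_{1,2}$. The linearization errors of $f$, $g_0$ and $c$ at $z_n$ are $o(a_n)$ in $L_2$. Therefore $(\xi,\omega)$ satisfies the linearized differential equation and the linearized active inequalities. The first relation in (5.2) gives $\eta^\top c'[t](\xi,\omega)=0$. Moreover, $r_n^{(m)}/a_n$ converges weakly to $g_0'[t](\xi,\omega)$, and it converges to zero in distributions by the second relation. So $(\xi,\omega)$ lies in the critical cone.

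On the set $E_i:=\{t\mid\eta_i(t)>\sigma\}$ we have $c_i[t]=0$ and hence $|c_i(z_n)|\le C/n$. By (5.2), the $L_1(E_i)$ norm of $c_i(z_n)$ is at most $Ca_n^2$. Consequently $c_i(z_n)/a_n\to0$ in $L_2(E_i)$.

For $e_n:=\bar\omega_n-\omega$ this means that $c'_{i,w}[t]e_n\to0$ in $L_2(E_i)$. By (A5), the distance from $e_n(t)$ to $N(t)$ tends to zero in $L_2$. Since $e_n\rightharpoonup0$, assumption (A7) yields

$$\begin{aligned}\Omega(\bar\xi_n,\bar\omega_n)&=\Omega(\xi,\omega)+\int e_n^\top\mathcal H''_{ww}[t]e_n\,dt+o(1)\\&\ge\Omega(\xi,\omega)+\beta\|e_n\|_2^2+o(1).\end{aligned}$$

In view of (5.2) and (A6), both $(\xi,\omega)=0$ and $\|e_n\|_2\to0$. This contradicts $\|\bar\omega_n\|_2=1$ and proves (5.1).

Now let $\delta\le\delta_0$. By (4.1) we can fix $s\in(0,1]$ such that all processes with $\|\omega\|_\infty\le\delta$ satisfy

$$s\|r^{(m)}\|_2^2\le\tfrac\gamma2\|\omega\|_2^2,\qquad s\|r^{(m)}\|_\infty\le1.$$

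If $\|r\|_p\le\varepsilon$, then $sr$ is admissible in (4.3), and (5.1) gives

$$\begin{aligned}J(\hat z)-J(z)+\tfrac\gamma2\|\omega\|_2^2&\le\int\big(\lambda_g^\top r^{(m)}-s|r^{(m)}|^2\big)dt+C\varepsilon^2\\&\le K(\varepsilon)/s+C\varepsilon^2.\end{aligned}$$

Finally, if $\lambda_g\ne0$, take $r\in\mathcal R$ with $r^{(m)}=\lambda_g$. Inserting a small multiple of $\varepsilon r$ into (4.3) shows that $K(\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. Together with Theorem 4.1(i), this gives the second main result.

**Theorem 5.1.** *Let (A1) and (A4)–(A7) hold. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\varepsilon>0$,*

$$K(\varepsilon)/C\le\Delta(\varepsilon)\le C\big(K(\varepsilon)+\varepsilon^2\big).$$

*If $\lambda_g\neq0$, then $\Delta(\varepsilon)\asymp K(\varepsilon)$. Every process with $\|r\|_p\le\varepsilon$, $\|w-\hat w\|_\infty\le\delta$ and $J(z)\le J(\hat z)$ satisfies*

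$$\|w-\hat w\|_2^2\le C\big(K(\varepsilon)+\varepsilon^2\big).$$

No assumption on the switching structure of the mixed constraints has been used.

## 6. Exponents

In this section we evaluate $K$. Until Corollary 6.2, the assumptions of Theorem 5.1 hold and $\delta\le\delta_0$.

*Piecewise smooth multipliers.* Suppose that $\lambda_g\ne0$ is piecewise $C^m$, with break points $0<t_1<\dots<t_L=T$ and one-sided derivatives at the ends of each piece. Extend $\lambda_g$ by zero for $t>T$. Let $j$ be the least $i<m$ for which $\lambda_g^{(i)}$ jumps at some $t_l$, and let $j:=m$ if there is no such $i$. Define

$$\theta:=\min\Big\{1,\ \frac{2j+1}{m+j+1/p}\Big\}.\tag{6.1}$$

Subtracting the jumps, we write

$$\lambda_g(t)=\lambda^0(t)+\sum_{l=1}^L\sum_{i=j}^{m-1}b_{li}\,\frac{(t_l-t)_+^i}{i!},$$

where $\lambda^0\in W_{m,\infty}(0,\infty)$ vanishes for $t\ge T$ and $(t_l-t)_+^0$ is the indicator of $t<t_l$. For $r\in\mathcal R$, integration by parts gives

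$$\int\lambda_g^\top r^{(m)}dt=\sum_{l=1}^L\sum_{i=j}^{m-1}b_{li}^\top\,r^{(m-1-i)}(t_l)+O(\|r\|_1).\tag{6.2}$$

If $j=m$, this shows that $K(\varepsilon)\le C\varepsilon$, and hence $K(\varepsilon)\asymp\varepsilon$.

Now let $j<m$. For $\|r\|_p\le\varepsilon$ and $\tau\le\min\{1,T\}$, the estimate (2.2) with $q=2$ implies

$$\int\lambda_g^\top r^{(m)}dt\le C\big(\varepsilon+\tau^{j+1/2}\|r^{(m)}\|_2+\tau^{j+1-m-1/p}\,\varepsilon\big).\tag{6.3}$$

We choose $\tau=\tau_\varepsilon:=\varepsilon^{1/(m+j+1/p)}$, for which $\tau^{2j+1}=\varepsilon^\theta\geq\varepsilon$. Young's inequality then gives $K(\varepsilon)\le C\varepsilon^\theta$.

For the reverse bound, pick $l$ with $b_{lj}\ne0$ and $\psi\in C_c^\infty(-1,1)$ with $\psi^{(m-1-j)}(0)=1$. With $\tau=\tau_\varepsilon$, put

$$r(t):=s\,\tau^{m+j}\,\psi\big((t-t_l)/\tau\big)\,b_{lj},\qquad t\in[0,T].$$

Then

$$\|r\|_p\le Cs\varepsilon,\qquad\|r^{(m)}\|_\infty\le Cs,\qquad\|r^{(m)}\|_2^2\le Cs^2\tau^{2j+1}.$$

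By (6.2),

$$\int\lambda_g^\top r^{(m)}dt=s|b_{lj}|^2\tau^{2j+1}+O(s\tau^{2j+2}).$$

A small fixed $s>0$ yields $K(\varepsilon)\ge\varepsilon^\theta/C$.

The same estimates determine the error in $w$ when $\theta<1$. Consider a process that is admissible in the definition of $\Delta(\varepsilon)$ and realizes at least half of this gain. Theorem 5.1 gives $\|\omega\|_2\le C\varepsilon^{\theta/2}$. On the other hand, (5.1) and (6.3) with $\tau=\Lambda\tau_\varepsilon$ give

$$\varepsilon^\theta\le C\big(\varepsilon+\Lambda^{j+1/2}\varepsilon^{\theta/2}\|r^{(m)}\|_2+\Lambda^{j+1-m-1/p}\varepsilon^\theta\big).$$

The last exponent of $\Lambda$ is negative because $\theta<1$. Fixing a large $\Lambda$ and using (4.1), we obtain $\|\omega\|_2\ge\varepsilon^{\theta/2}/C$.

*Analytic data.* Suppose that $f$, $g$ and $c$ are real analytic and that $\hat w$ is continuous. We show that $\lambda_g$ is then continuous on $[0,T]$ and piecewise analytic. Finiteness results of this kind are known [18, 16], and we include a proof for the present setting.

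Fix $t_*\in[0,T]$. For $t$ near $t_*$ we have $I_0(t)\subset I_0(t_*)\subset I_\varrho(t)$. By (A5) and continuity, the rows of $g'_{0,w}[t]$ and the $c'_{i,w}[t]$, $i\in I_0(t_*)$, are linearly independent near $t_*$. The equation $\mathcal H'_w[t]=0$ therefore expresses $\lambda_g$ and $\eta$ as continuous functions.

Put $I_+:=\{i\mid\eta_i(t_*)>0\}$. Near $t_*$, the inequality $\eta_i(t)>\sigma$ implies $i\in I_+$. Passing to the limit in (A7), we find that $\mathcal H''_{ww}[t_*]$ is positive definite on the common kernel of the $c'_{i,w}[t_*]$, $i\in I_+$.

Consider the KKT system

$$\mathcal H'_w=0,\quad g_0=0,\quad c\le0,\quad\eta\ge0,\quad\eta^\top c=0$$

for $(w,\lambda_g,\eta)$ with parameter $\zeta=(x,\lambda_f)$. By Robinson [17], linear independence of the active gradients and the strong second order condition just verified imply that this system has a locally unique solution $S(\zeta)$, which is Lipschitz in $\zeta$.

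For each index set $A$ with $I_+\subset A\subset I_0(t_*)$, the equations

$$\mathcal H'_w=0,\quad g_0=0,\quad c_i=0\ \ (i\in A),\quad\eta_i=0\ \ (i\notin A)$$

have a nonsingular Jacobian and thus an analytic local solution $S_A(\zeta)$. At every $\zeta$, the value $S(\zeta)$ equals one of the $S_A(\zeta)$. With $\Phi:=(f,-\mathcal H_x'^\top)$, the curve $\hat\zeta=(\hat x,\lambda_f)$ solves the Lipschitz equation $\dot\zeta=\Phi(\zeta,S(\zeta))$ near $t_*$. Let $\zeta_A$ be the analytic solution of $\dot\zeta=\Phi(\zeta,S_A(\zeta))$ with $\zeta_A(t_*)=\hat\zeta(t_*)$.

The continuous function $S(\zeta_A(t))$ takes its values among finitely many analytic functions of $t$. Any two of these either coincide or differ at every $t>t_*$ close to $t_*$. Hence there is $A'$ with $S(\zeta_A(t))=S_{A'}(\zeta_A(t))$ on a right neighborhood of $t_*$. In particular, $(S-S_A)(\zeta_A(t))$ has a well-defined order of vanishing $n_A\in\mathbb N\cup\{\infty\}$ from the right.

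Choose $A$ with $n_A$ maximal, and suppose that $n_A<\infty$. Then $\zeta_A$ solves the equation of $\zeta_{A'}$ up to a defect $O((t-t_*)^{n_A})$, so

$$\zeta_{A'}-\zeta_A=O\big((t-t_*)^{n_A+1}\big).$$

The function $S-S_{A'}$ is Lipschitz and vanishes along $\zeta_A$. It follows that $n_{A'}\ge n_A+1$, a contradiction.

Thus $n_A=\infty$, and uniqueness gives $\hat\zeta=\zeta_A$ on a right neighborhood of $t_*$. There $\lambda_g$ is a component of $S_A(\zeta_A(t))$, which is analytic at $t_*$. The same argument applies on the left, and compactness leaves finitely many pieces. We arrive at the third main result.

**Theorem 6.1.** *Let (A1) and (A4)–(A7) hold, let $\lambda_g\ne0$, and let $0<\delta\le\delta_0$. Suppose that $\lambda_g$ is piecewise $C^m$, which is automatic if $f,g,c$ are real analytic and $\hat w$ is continuous. With $j$ and $\theta$ as in (6.1),*

$$\Delta(\varepsilon)\asymp\varepsilon^\theta.$$

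*If $\theta<1$, the admissible processes that realize at least half of the gain satisfy $\|w-\hat w\|_2\asymp\varepsilon^{\theta/2}$.*

For continuous $\lambda_g$, the worst case $j=0$ occurs exactly when $\lambda_g(T)\neq0$. It can be removed by requiring a consistent final state, that is,

$$g_1(x(T))=\dots=g_m(x(T))=0.\tag{6.4}$$

These conditions say that $r^{(i)}(T)=0$ for $i<m$. They concern only the residual and are invariant under its scaling, so the two-sided estimate of Theorem 5.1 holds verbatim with $\mathcal R$ restricted accordingly. In (6.2) the terms with $t_l=T$ then disappear, and the remaining ones have $i\ge1$.

**Corollary 6.2.** *Let (A1) and (A4)–(A7) hold with analytic $f,g,c$ and continuous $\hat w$, and let $0<\delta\le\delta_0$. If (6.4) is added to the constraints, the local gain is $O\big(\varepsilon^{\min\{1,\,3/(k+1/p)\}}\big)$.*

*Affine algebraic variables.* In multibody systems $y$ usually enters linearly, and (A7) fails. The exponent belonging to $j=0$ can still be established. Suppose that

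$$f=f^0(x,u)+B(x)y,\qquad c=c(x,u),\qquad\Gamma B\text{ is nonsingular along }\hat x.\tag{6.5}$$

Let $\hat z$ be a weak local minimizer of **(OCP$_0$)** satisfying (A4) and (A5). Put $\tilde B:=B(\Gamma B)^{-1}$ and $\tilde f:=f^0-\tilde B\Gamma f^0$. Every process near $\hat z$ solves

$$\dot x=\tilde f(x,u)+\tilde B(x)\,r^{(m)}.$$

As $c'_y=0$, the contraction argument of Section 4 gives a function $u'(t,x')$, Lipschitz in $x'$, with $u'(t,x(t))=u(t)$ and

$$c_i(x',u'(t,x'))=c_i(x(t),u(t)),\qquad i\in I_\varrho(t).$$

Let $x'$ solve $\dot x'=\tilde f(x',u'(t,x'))$, $x'(0)=x^0$. The function $\tilde B(x(\cdot))$ is Lipschitz, so an integration by parts and Gronwall's lemma give $\|x'-x\|_\infty\le C\|r^{(m-1)}\|_\infty$.

Determining $y'$ from $g_0=0$, we obtain a process $z'$ with zero residual within $C\delta$ of $\hat z$. For small $\delta$ it satisfies $J(z')\ge J(\hat z)$. Now (2.2) with $i=0$, $q=\infty$ and $\tau=\varepsilon^{1/(m+1/p)}$ shows that $\Delta(\varepsilon)\le C\tau$.

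Conversely, $\mathcal H'_y=0$ gives $\lambda_g^\top=-\lambda_f^\top\tilde B(\hat x)$, which is continuous. If $\lambda_g(T)\ne0$, take $r^{(m)}=s\lambda_g(T)$ on $[T-\tau,T]$ and zero elsewhere. For small fixed $s$ this is admissible in (4.3) and gives $K(\varepsilon)\ge\tau/C$. Theorem 4.1(i) completes the proof of the following statement.

**Proposition 6.3.** *Let (A1), (A4), (A5) and (6.5) hold at a weak local minimizer of **(OCP$_0$)**, and let $\delta$ be small. Then $\Delta(\varepsilon)=O(\varepsilon^{1/(k-1+1/p)})$. This order is exact if $\varphi'(\hat x(T))B(\hat x(T))\ne0$.*

## 7. Examples

All examples contain the scalar chain $\dot\rho_i=\rho_{i-1}$, $i=2,\dots,m$, with $g=\rho_m$. We take $x_i=\rho_i$ for $i\ge2$, and $x_1$ consists of $\rho_1$ and the remaining states. Thus $r^{(m)}=\dot\rho_1=g_0$. In each case $g'_{0,y}=\pm1$, so the index is $k$. All initial values are zero, and the cost is $b(T)$.

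**Example 7.1 (the exponent $1/k$ is optimal).** Let $T=1$ and

$$\dot\rho_1=a-y,\qquad\dot a=u_1,\qquad\dot b=2u_3-a\,u_2,$$

$$|u_1|\le1,\qquad|u_2|\le1,\qquad|y|\le u_3\le2.$$

The constraints are linear inequalities, the velocity sets are convex, and (A2) holds. Since $|a|\le1$ and $\Gamma F=[a-2,a+2]$, so does (A3). Zero residual forces $y=a$ and therefore $\dot b\ge|a|$. Hence $\bar V=V(0)=0$.

Let $\psi$ be smooth, $1$-periodic, nonconstant and zero near the origin, with $|\psi|\le1$. Put

$$\tau:=\big(\varepsilon\max|\psi^{(k)}|\big)^{1/k},\qquad r(t):=\varepsilon\psi(t/\tau).$$

The choice $y=u_3=0$, $a=r^{(m)}$, $u_1=r^{(k)}$, $u_2=\operatorname{sign}a$ defines a process with residual $r$, and $\|r\|_p\le\varepsilon$. For $\tau\le1$ its cost is

$$-\|a\|_1\le-\varepsilon\tau^{-m}/C\le-\varepsilon^{1/k}/C.$$

With Theorem 3.1 we obtain $V(0)-V(\varepsilon)\asymp\varepsilon^{1/k}$ for every $k\ge2$ and every $p\in[1,\infty]$. Since $b$ is a state, the estimate for trajectories in Theorem 3.1 is sharp as well.

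**Example 7.2 (a jump).** Let $\dot\rho_1=y$ and $\dot b=u^2-y^2$, without mixed constraints. The minimizer for $\varepsilon=0$ is $\hat z=0$. It satisfies the sufficient conditions of [12]: the Hessian $\mathcal H''_{ww}$ is positive on the kernel $\{d_y=0\}$ of $g'_{0,w}$, and the Riccati equation has the solution $P=0$. Nevertheless, $u=0$ and $y=\delta\operatorname{sign}\sin nt$ with large $n$ show that $\Delta(\varepsilon)=\delta^2T$ for every $\varepsilon>0$.

**Example 7.3 (all exponents occur).** For a polynomial $h$, let

$$\dot\rho_1=y-u,\qquad\dot a=1,\qquad\dot b=\tfrac12(y^2+u^2)-2h(a)u,\qquad u\ge0.$$

The adjoints of the chain vanish, and (A4) holds with

$$\hat y=\hat u=h(t)_+,\qquad\lambda_g=-h(t)_+,\qquad\eta=2\big(h(t)_+-h(t)\big).$$

The gradients $(1,-1)$ and $(0,-1)$ are independent and $\mathcal H''_{ww}=I$. On the critical cone, $\Omega=\|\omega\|_2^2$. Hence (A5)–(A7) hold.

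For $T=1$ and $h(t)=(1-t)^j$, $0\le j\le m$, we obtain each of the exponents (6.1).

For $T=2$ and $h(t)=1-t$, the multiplier vanishes near the final time and has a kink at the junction $t=1$. For $p=\infty$, Theorem 6.1 gives

$$\Delta(\varepsilon)\asymp\varepsilon\quad(k\le3),\qquad\Delta(\varepsilon)\asymp\varepsilon^{3/k}\quad(k\ge4).$$

For $k\geq3$, the test residuals of Section 6 are supported near $t=1$ and thus respect (6.4). So the exponent in Corollary 6.2 cannot be improved.

## 8. Conclusions

Under (A1)–(A3), a tolerance $\varepsilon$ in the algebraic equation of an index $k$ Hessenberg DAE lowers the convexified optimal value by at most $C\varepsilon^{1/k}$, and this order is attained. Near a KKT point satisfying (A5)–(A7), the order of the gain is determined, up to $O(\varepsilon^2)$, by the multiplier of the hidden constraint. For analytic data and continuous $\hat w$, it can be read off from the lowest derivative of this multiplier that jumps, and a consistent final state removes the worst case.

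We have determined orders but not leading constants. The case of a merely semidefinite $\mathcal H''_{ww}$ is covered only by Theorems 3.1 and 4.1 and Proposition 6.3. A full list of exponents in that case would presumably involve conditions of Goh and Kelley type.
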